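# ALMOST n! FACETS FOR A LINEAR INEQUALITY IN 0–1 VARIABLES

Claude

*Autonomous unpublished manuscript*

We ask how many facets the integer hull of a single linear inequality in $n$ binary variables can have. For every large $n$ we construct an inequality with at least $(n-O((\log\log n)^2))!$ facets. This is close to the known upper bound $30(n-2)!$ for arbitrary 0–1 polytopes. It exceeds the best published lower bound for that much larger class, and disproves a conjecture of Castillo and Ferroni.

For a second family of inequalities we exhibit one facet in $O(\log n\log\log n)$ variables that Wolsey's augmentation raises to a different facet for every order of the remaining variables.

## 0. Introduction

Wolsey [15], at the same time as Balas [2] and Hammer, Johnson and Peled [11], set out to generate the facets (there called faces) of the integer hull of one inequality. He noted that raising a lower-dimensional facet in different orders may give different results, and that his procedures need not produce the whole hull. Here we ask how large the whole hull can be, and how much the order can contribute.

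Let $\kappa(n)$ be the largest number of facets for one inequality in $n$ variables. Raising minimal cover inequalities one variable at a time, with the other variables initially at zero, gives at most $3^n$ facets, since each new coefficient takes one of two values [3]. We know of no earlier superexponential lower bound for $\kappa(n)$.

More is known about the maximum $g(n)\ge\kappa(n)$ over all 0–1 polytopes of dimension $n$ [16]. Fleiner, Kaibel and Rote [8] proved that $g(n)\le 30(n-2)!$ for large $n$. Random constructions [4, 10, 9] give $g(n)\ge(cn)^{n/2}$. Castillo and Ferroni [6] recently obtained $g(n)\ge(n-\lceil2\log_2n\rceil-1)!$, and conjectured that $\log(n!/g(n))$ is asymptotic to a positive multiple of $(\log n)^2$.

Our main result is that, for an absolute constant $C$ and all large $n$,
$$\kappa(n)\ \ge\ \big(n-\lceil C(\log\log n)^2\rceil\big)!\,.$$
Measured by the number of facets, one constraint is thus almost as complicated as any system of constraints.

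From [6] we take the idea of giving the layers of a cube strictly convex heights, so that each maximal chain yields a facet. Combining equations into one is classical [5], and has been used to place other polytopes among the faces of knapsack polytopes [1, 13]. Auxiliary items that force the coefficients of a facet occur in [7]. Two further steps are needed here. The heights must be enforced by the inequality itself. Also, the variables spent on this must multiply the number of facets by nearly $n$ each.

After the notation, Section 2 treats the order of augmentation. Section 3 constructs the main inequality, Section 4 determines the linear functions that are needed, and Section 5 counts the facets.

## 1. Definitions and notation

We consider inequalities
$$\sum_{j=1}^n a_jx_j\le a_0,\qquad x_j\in\{0,1\},\tag{1}$$
with integers $0\le a_j\le a_0$. Negative coefficients are removed by complementing variables. The *facets of* (1) are those of the convex hull of its solutions.

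Every facet of a face of a polytope is the intersection of that face with a facet of the polytope. In particular, a face has no more facets than the polytope itself.

Logarithms are to base 2, $|x|$ is the sum of the entries of $x$, and sets are identified with their incidence vectors.

**Lemma 1.1.** *Let $B\ge4$ and $E_0,\dots,E_s$ be integers with $|E_i|\le B/4$. If $|\sum_iB^iE_i|\le B/4$, then $E_1=\dots=E_s=0$.*

**Proof.** If the last nonzero $E_i$ has $i\ge1$, the sum has absolute value at least $B^i-B^i/3>B/4$. ∎

**Definition 1.2.** A *triple of length $t$* is a vector $w$ of $3t$ binary variables $w_{1j},w_{2j},w_{3j}$, $0\le j<t$. Its *value* is
$$\langle w\rangle=\sum_j2^j(w_{1j}-w_{2j}-w_{3j}).$$
Its *null sets* are $\{w_{1j},w_{2j}\}$, $\{w_{1j},w_{3j}\}$ and $\{w_{1,j+1},w_{2j},w_{3j}\}$. Every integer of absolute value less than $2^t$ is a value.

**Lemma 1.3.** (i) *A linear function vanishing on all null sets is a multiple of $\langle w\rangle$.*

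(ii) *Let $h$ be an integer with $|h|<2^t-1$. A linear function that is constant on the pairs of triples with $\langle w\rangle+\langle w'\rangle=h$ is a multiple of $\langle w\rangle+\langle w'\rangle$.*

**Proof.** Part (i) is immediate. For (ii), fix one triple with value $h$ and let the other run through zero and the null sets. By (i) the function is $\mu\langle w\rangle+\mu'\langle w'\rangle$. The pairs of values $(0,h)$ and $(1,h-1)$ give $\mu=\mu'$. ∎

**Definition 1.4.** A *network* is a Boolean circuit whose gates have one or two inputs and arbitrary truth tables. Each node (input or gate) feeds at most two wires, and each input feeds at least one. The *state* of an input is its value, and the state of a gate is the tuple of values it reads. Some states may be declared forbidden.

Take a binary variable $y_{\nu,\sigma}$ for each node $\nu$ and allowed state $\sigma$, and one further variable $y_*$. Write the equation $\sum_\sigma y_{\nu,\sigma}=y_*$ for every node. For every wire from $\nu'$ to the $i$th input of $\nu$ write
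$$\sum_{\sigma:\ \sigma_i=1}y_{\nu,\sigma}=\sum_{\sigma':\ \nu'\text{ has value 1 in state }\sigma'}y_{\nu',\sigma'} .$$
Number these equations $E_0=0,E_1=0,\dots$ and put $S_0(y)=\sum_e16^eE_e(y)$. Since $|E_e|\le4$ on 0–1 points, Lemma 1.1 gives the first of the following facts. The second is read off from the equations.

(N1) A 0–1 point with $y_*=1$ has $S_0(y)=0$ if and only if it records a computation that avoids the forbidden states.

(N2) The coefficient of $y_{\nu,\sigma}$ in $S_0$ is a sum of at most five terms $\pm16^e$ with distinct $e$. It depends only on the wiring, on $\sigma$ and on the truth table of $\nu$. Different states of one node have different coefficients.

**Theorem 1.5** [12]. *Two integers of $b$ binary digits can be multiplied by a Boolean circuit with $O(b\log b)$ gates.*

Inserting gates that copy a value turns any such circuit into a network, at the cost of a constant factor.

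## 2. Augmenting in different orders

We recall Wolsey's augmentation [15, Theorem 2.1]. Let $\alpha u\le\alpha_0$ be a facet of $au\le a_0$, let $a'\ge0$, and put $Z=\max\{\alpha u: au\le a_0+a',\ u\text{ binary}\}$. Then $\alpha u+(Z-\alpha_0)x\le Z$ is a facet of $au+a'x\le a_0+a'$.

**Lemma 2.1.** *Let $\alpha u\le\alpha_0$ be a facet of $au\le a_0$. Put $Z(k)=\max\{\alpha u:au\le a_0+k,\ u\text{ binary}\}$ and $\zeta_k=Z(k)-Z(k-1)$. If $\zeta_1<\dots<\zeta_m$, then the $m!$ orders of introducing $x_1,\dots,x_m$ give $m!$ different facets of $au+\sum_ix_i\le a_0+m$.*

**Proof.** Suppose that the first $i-1$ variables introduced have received the coefficients $\zeta_1,\dots,\zeta_{i-1}$, so that the right-hand side is $Z(i-1)$. In the next maximization, if $s$ of these variables are zero, the best value is
$$Z(s+1)+\zeta_{s+1}+\dots+\zeta_{i-1}=Z(i-1)+\zeta_{s+1}.$$
This is largest for $s=i-1$, so the $i$th variable receives $\zeta_i$. The order can therefore be read from the facet. ∎

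**Example 2.2.** The facet $u_1+u_2\le1$ of $2u_1+2u_2\le2$ has $\zeta_1=0$ and $\zeta_2=1$. The two orders give the facets $u_1+u_2+x_2\le2$ and $u_1+u_2+x_1\le2$ of $2u_1+2u_2+x_1+x_2\le4$.

**Theorem 2.3.** *For every large $n$ there is an inequality* (1) *with $m=n-O(\log n\log\log n)$ variables of coefficient 1 and the following property. The inequality obtained by fixing these variables at 1 has a facet that is raised to $m!$ different facets of* (1) *by the $m!$ orders of augmentation.*

**Proof.** Take a network whose inputs are a bit $e$ and the $O(\log n)$ digits of $k+1$, where $k$ ranges over an interval that starts at $-1$ and contains $n$. Let it compute $\max(k,0)^2$. On its computations, $k$ and $h=\max(k,0)^2-e$ are affine functions $k(y)$ and $h(y)$. Call the computation with $k=e=0$ *idle*.

Take two copies $y^0,y^1$, with $y_*$ fixed at 1. Give copy $c$ two triples $v^c,w^c$ of length $O(\log n)$, long enough to represent all values of $k$ and $h$. If these contain $N$ variables in all, add $N$ further variables $s^c$ and one variable $z_c$. Impose $S_0(y^c)=0$ and
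$$z_0+z_1=1,\qquad |v^c|+|w^c|+|s^c|=Nz_c\quad(c=0,1),$$
$$k(y^0)-\langle v^0\rangle=k(y^1)-\langle v^1\rangle,\qquad h(y^0)-\langle w^0\rangle=h(y^1)-\langle w^1\rangle .$$
Let $u$ list all the variables, of which there are $O(\log n\log\log n)$. Let $K$ and $H$ be the common values in the last two equations.

In any solution the copy with $z_c=0$ has zero triples. Hence $H\le\max(K,0)^2$. Equality occurs for each $K=-1,0,\dots,n$, and $(K,H)=(0,-1)$ also occurs. Call a solution with $K=H=0$ a *base solution*.

*Claim. An affine function $\gamma$ that vanishes on the base solutions equals $\lambda K+\beta H$ on all solutions, for some $\lambda,\beta$.*

We may subtract from $\gamma$ multiples of the equations and of either expression for $K$ or $H$. Let $z_1=1$ and let both copies be idle. Placing a null set in $v^1$ and permuting $s^1$ shows that the coefficients of $s^1$ are equal, so we can make them zero. By Lemma 1.3(i), $\gamma$ then involves $v^1,w^1$ only through their values, and we can remove these as well. Do the same for copy 0.

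Now $\gamma$ involves only $y^0,y^1,z_0,z_1$. In a base solution either copy may perform any computation while the other is idle. Both values of $(z_0,z_1)$ occur with both copies idle. Hence $\gamma$ vanishes on all solutions, which proves the claim.

A variable that is constant on the base solutions is, by the claim and because it is binary, constant on all solutions. Substitute such variables out. Apply Lemma 1.1 with $E_0=k(y^0)-\langle v^0\rangle$, with the equations as $E_1,E_2,\dots$, and with $B$ large. We get an affine function $au-a_0$ that equals $K$ on solutions and exceeds $n$ in absolute value at all other 0–1 points. After complementing, $a\ge0$. Also $a_j\le a_0$, because every variable equals 1 in some base solution.

The solutions with $K=0$ span a face of the hull of $au\le a_0$. By the claim, $H\le0$ defines a facet of this face. Choose a facet $\alpha u\le\alpha_0$ of the hull that meets the face exactly there. On solutions, $\alpha u-\alpha_0=\lambda K+\beta H$.

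The pair $(K,H)=(0,-1)$ gives $\beta>0$, and we scale to $\beta=1$. The pair $(-1,0)$ gives $\lambda\ge0$. Therefore $Z(k)=\alpha_0+k^2+\lambda k$ for $0\le k\le n$, and Lemma 2.1 applies. ∎

## 3. The inequality

Theorem 2.3 loses a factor of about $n$ for each auxiliary variable. To recover these factors we again use two networks. At any solution one of them computes. The other switches on a small set of its variables, chosen by the digits of $|x|$. The resulting pairs of solutions will force the coefficients of many different facets.

From now on $n$ is large, and
$$b=\lfloor\log n\rfloor-3,\qquad t=\lceil300\log b\rceil,\qquad A=2^t-1,\qquad \Lambda=2^{t+4}.$$
Let $Q$ be the power of two with $b^{15}<Q\le2b^{15}$.

An integer $0\le k\le n$ has binary digits $k_0,\dots,k_{b+3}$. Let $I_0$ consist of those $k$ with $k<2^b$, and $I_1$ of the rest. Divide the lowest $b$ digits into three triples $\iota,\eta',\eta''$ of length $t$ and a word $z$ of $r=b-9t$ digits. For a digit $j$ in one of the triples, let $\omega_j$ be its coefficient in the value of that triple.

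For $c=0,1$ we build a network, called *copy $c$*. Its inputs are the digits of $k$ and a bit $f$. It has four parts.

(a) It computes $k^2$, and copies digit $j$ of the result at a gate $O_j$.

(b) It tests whether $k\in I_c$. Failure is a forbidden state.

(c) It computes a bit $T(\iota)$, specified below. One gate reads $(f,T)$, and its state $(1,0)$ is forbidden.

(d) For each $j<b$ a gate $G_j$ reads $(f,k_j)$ and feeds nothing.

The only other gates that depend on $f$ are those that copy it. Let $\Phi^c(k,f)$ be the vector recording the computation, with $y_*=1$. When $T(\iota)=1$ we have
$$\Phi^c(k,1)-\Phi^c(k,0)=D^c+\sum_{j<b}k_jd_j^c .\tag{2}$$
Here $d_j^c$ has entries $+1,-1,-1,+1$ at the states $11,01,10,00$ of $G_j$, and is zero elsewhere. The vector $D^c$ does not depend on $k$. It has entry $+1$ at $(f,1)$, entry $-1$ at $(f,0)$, and entry 0 at every $(G_j,11)$.

Give each copy three triples $w_S,w_K,w_H$ of *spare* variables, which are zero in $\Phi^c$. On the variables $y$ of a copy define
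$$
\begin{aligned}
S(y)&=S_0(y)+\langle w_S\rangle,\\
K(y)&=\sum_j2^jy_{k_j,1}+\langle w_K\rangle,\\
H(y)&=-\Lambda\sum_j2^jy_{O_j,1}+\sum_{j\in\eta',\eta''}\omega_jy_{G_j,11}+\langle w_H\rangle,\\
R(y)&=Ay_{f,0}+\sum_{j\in\iota,\ \omega_j>0}\omega_jy_{G_j,10}+\sum_{j\in\iota,\ \omega_j<0}|\omega_j|y_{G_j,11}.
\end{aligned}
$$
Each spare triple is just long enough to contain the powers of two that occur in the rest of its form. At $\Phi^c(k,f)$,
$$S=0,\qquad K=k,\qquad H=-\Lambda k^2+f(\langle\eta'\rangle+\langle\eta''\rangle),\qquad R=A-f\langle\iota\rangle.\tag{3}$$

**Definition 3.1.** The variables occurring in $R$ are *ports*. All other variables except $y_*$ are *regular*. A variable is *marked* if it belongs to $w_K$ or $w_H$, to an input $k_j$, to a gate $O_j$, or to a gate $G_j$ with $j\in\eta',\eta''$. Only marked variables occur in $K$ and $H$.

For each regular variable of a node, choose at most six spare variables that cancel its coefficients in $S$, $K$ and $H$, one for each signed power of two. This is possible by (N2). The sets consisting of such a variable and its chosen spares, the null sets of the spare triples, and the empty set are called *basic*.

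By Lemma 1.3(i), the basic sets span the space of vectors that are supported on the regular variables and have $S=K=H=0$. Only $O(b)$ basic sets contain a marked variable.

**Definition 3.2.** Number the nodes and spare variables of a copy $1,\dots,N$. We shall see that $N\le b^2$. Put
$$\beta(i)=Q^7+\sum_{e=1}^7i^eQ^{e-1}.$$
Each variable of node $i$ has the *name* $Q\beta(i)$, and spare variable $i$ has the name $Q^{10}\beta(i)$. In both cases 1 is added if the variable is marked. The name of a set is the sum of the names of its members.

Let $M(y)$ be the linear form in which each of these variables has its name as coefficient. The coefficient of $y_*$ is minus the sum, over the nodes, of the name of one variable of that node. Thus $M(\Phi^c(k,f))=0$.

**Lemma 3.3.** *Let $X$ be a set of variables of one copy, not containing $y_*$.*

(i) *If $Q$ divides the name of $X$, then $X$ has no marked member.*

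(ii) *If $S(X)=0$ and $X$ has the name of a basic set, then $X$ is that set.*

(iii) *Basic sets have names less than $2^t$. The name of a spare variable exceeds the sum of the names of all node variables.*

**Proof.** There are at most $4N<Q$ named variables, which gives (i). We have $\beta(i)<2Q^7$. So the names of all node variables total less than $Q^{10}$, and basic sets have names less than $Q^{18}<2^t$. This gives (iii).

The name of $X$ therefore determines the sum of $\beta$ over its spare variables, and the sum of $\beta$ over its nodes counted with multiplicity. A sum of at most seven values of $\beta$ is less than $8Q^7$, so it is not a sum of eight or more. Since $Q>7N^7$, its digits in base $Q$ give the number of terms and their first seven power sums. By Newton's identities these determine the terms.

So in (ii), $X$ has the same spare variables as the basic set, and one variable of the same node if there is a node. By (N2), the equation $S(X)=0$ determines which variable this is. ∎

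We can now specify part (c). *In copy $c$, $T(\iota)=1$ if and only if $\langle\iota\rangle$ is divisible by $Q$, or is the name of a basic set of copy $1-c$ that contains a marked variable.* Comparison with a list of $O(b)$ numbers needs $O(bt)$ gates.

This definition is not circular. The length of each list is known in advance. Fix the wiring of both copies first, and let the digits of the listed numbers enter only as the truth tables of one-input gates. By (N2), this already fixes the basic sets that contain marked variables, and their names. The lists can then be filled in.

By Theorem 1.5, $N=O(b\log b)$. The two copies together have $\rho=O(b\log b)$ variables, which we write as $u=(y^0,y^1)$. Put $m=n-\rho$, so that $m\ge2^{b+1}$. Let $V$ be the set of $(x,u)\in\{0,1\}^{m+\rho}$ satisfying
$$y_*^0+y_*^1=1,\qquad S(y^0)=S(y^1)=0,\tag{4}$$
$$M(y^c)+R(y^{1-c})=A(1-y^c_*)\qquad(c=0,1),\tag{5}$$
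$$|x|=K(y^0)+K(y^1).\tag{6}$$
For $0\le k\le m$, let $Y_k$ be the set of $u$ that occur in $V$ with $|x|=k$. We call $k$ the *level*. Write $H(u)=H(y^0)+H(y^1)$.

**Lemma 3.4.** *Let $k\in I_c$ and $k\le m$.*

(i) *Every $u\in Y_k$ has $y^c=\Phi^c(k,f)$ for some $f$, and $K(y^{1-c})=H(y^{1-c})=0$.*

(ii) *$Y_k$ contains the point $p_k$ with $y^c=\Phi^c(k,0)$ and $y^{1-c}=0$.*

(iii) *If $\langle\iota\rangle$ is the name of a basic set $X$ of copy $1-c$, then $Y_k=\{p_k,q_k\}$, where $q_k$ has $y^c=\Phi^c(k,1)$ and $y^{1-c}=X$.*

**Proof.** Take a point of $V$, and let $c$ be the copy with $y_*^c=1$. By (5), $M(y^c)+R(y^{1-c})=0$, and $R\ge0$. A spare variable equal to 1 would make $M(y^c)$ positive, by Lemma 3.3(iii). So the spare variables of copy $c$ are zero. By (N1), $y^c=\Phi^c(k,f)$ for some $k\in I_c$ and some $f$.

By (3) and the other equation (5), the set $y^{1-c}$ has name $f\langle\iota\rangle$. If $f=0$ it is empty. If $f=1$, then $T(\iota)=1$, and by Lemma 3.3 the set either has no marked member or is basic. In every case $K$ and $H$ vanish on it. Then (6) gives $|x|=k$, which proves (i).

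In case (iii) we have $T(\iota)=1$, whether or not $X$ has a marked member. The points $p_k$ and $q_k$ satisfy (4)–(6), and Lemma 3.3(ii) excludes any other. ∎

## 4. Tied levels

Call a level $k<2^{b+1}$ *basic* if it is as in Lemma 3.4(iii). For such $k\in I_c$, (2) gives
$$\Delta_k:=q_k-p_k=D^c+\sum_{j<b}k_jd^c_j+X,\tag{7}$$
where $X$ lies in copy $1-c$ and depends only on $\langle\iota\rangle$. The digits $z,\eta',\eta''$ of a basic level are arbitrary. By Lemma 3.3(iii), every basic set $X$ occurs.

Let $L$ be the space spanned by the eight linear forms
$$y^c_*,\qquad S(y^c),\qquad K(y^c),\qquad M(y^c)+R(y^{1-c})\qquad(c=0,1).$$
By Lemma 3.4, each form in $L$ is constant on each $Y_k$. Its value is an affine function of $k$ on $I_0$, and also on $I_1$.

**Lemma 4.1.** *Let $\gamma$ be a linear form in $u$.*

(i) *If $\gamma\Delta_k=0$ for all basic $k\in I_c$, then $\gamma d_j^0=\gamma d_j^1=0$ for every digit $j$ of $z$.*

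(ii) *If $\gamma\Delta_k=0$ for all basic $k$, then $\gamma\in L$.*

**Proof.** Assume the hypothesis of (i). Take $\iota=0$ in (7), so that $X$ is empty. Varying the other digits gives $\gamma D^c=0$, and $\gamma d_j^c=0$ for $j\in z,\eta',\eta''$.

Next let $\iota$ run through the null sets. By Lemma 1.3(i), $\gamma d_j^c=\nu_c\omega_j$ for $j\in\iota$, with some constant $\nu_c$. Then (7) gives
$$\gamma X=-\nu_cM(X)\quad\text{for every basic set }X\text{ of copy }1-c.\tag{8}$$
Hence, on the regular variables of copy $1-c$, the form $\gamma$ is a combination of $M,S,K,H$. For $j\in z$ the vector $d_j^{1-c}$ is supported on regular variables, and all four forms vanish on it. This proves (i).

For (ii), the above holds for both values of $c$. Subtracting a member of $L$ preserves the hypothesis. So we may assume that $\gamma$ is zero on $y_*^0,y_*^1$ and is a multiple of $H$ on the regular variables of each copy. For $j\in\eta'$ we have $\gamma d_j^c=0$ and $H(d_j^c)=\omega_j\ne0$, so both multiples are zero.

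Now $\gamma$ is supported on the ports, and (8) gives $\nu_c=0$. Each $d_j^c$ with $j\in\iota$ involves exactly one port, whose coefficient must therefore vanish. Finally, $\gamma D^c=0$ disposes of the port $y_{f,0}$. ∎

**Lemma 4.2.** *Let $P$ be prime, and let $\xi_0,\dots,\xi_r$ be independent uniform residues modulo $P$. The solutions $z\in\{0,1\}^r$ of $\xi_0+\sum_j\xi_jz_j\equiv0$ affinely span $\mathbb R^r$ with probability at least $1-(r+1)^2P/2^r$.*

**Proof.** Put $\hat z=(1,2z_1-1,\dots,2z_r-1)$ and $W=(P/2^r)\sum\hat z\hat z^{\mathsf T}$, the sum being over the solutions. Each $z$ is a solution with probability $1/P$, and these events are pairwise independent. Hence $W$ has mean $I$, and in the Frobenius norm
$$\mathbb E\|W-I\|^2\le(r+1)^2P/2^r .$$
If the solutions do not span, then $W$ is singular and $\|W-I\|\ge1$. Markov's inequality completes the proof. ∎

By Bertrand's postulate we can fix a prime $P$ with
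$$\frac{2^{r-3t}}{16(r+1)^2}\le P\le\frac{2^{r-3t}}{8(r+1)^2}.$$
Then $n\,b^{-O(1)}\le P\le n$.

Let $\Theta$ be the set of $\theta\in\{0,\dots,P-1\}^\rho$ that vanish on the $48t$ variables of the gates $G_j$, $j\in\eta',\eta''$, of the two copies. To each $\theta\in\Theta$ attach the linear form
$$\delta u=P\,H(u)+\theta u .$$
For a basic level,
$$\delta\Delta_k=P(\langle\eta'\rangle+\langle\eta''\rangle)+\theta\Delta_k,\tag{9}$$
and $\theta\Delta_k$ does not depend on $\eta',\eta''$. A basic level is *tied* if $\delta\Delta_k=0$.

**Definition 4.3.** A vector $\theta\in\Theta$ is *good* if both of the following hold.

(i) For every pair $(c,\iota)$ that occurs among the basic levels, the words $z$ for which $P$ divides $\theta\Delta_k$ affinely span $\mathbb R^r$.

(ii) $\theta d_j^1\ne0$ for the first digit $j$ of $z$.

**Lemma 4.4.** *At least half of the members of $\Theta$ are good.*

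**Proof.** Choose $\theta$ uniformly, and fix $(c,\iota)$. By (7), $\theta\Delta_k$ is an affine function of $z$. The entry of $\theta$ at $(G_j,11)$ in copy $c$ occurs only in the coefficient of $z_j$. The entry at $(f,1)$ in copy $c$ occurs only in the constant term. So the $r+1$ coefficients are independent and uniform modulo $P$.

There are at most $2^{3t+1}$ pairs $(c,\iota)$. By Lemma 4.2, (i) fails with probability at most $1/4$. Condition (ii) fails with probability at most $1/P$. ∎

**Lemma 4.5.** *Let $\theta$ be good. If $\gamma\Delta_k=0$ for all tied levels $k$, then $\gamma\in\mu\delta+L$ for some real $\mu$.*

**Proof.** Fix $(c,\iota)$ and a word $z$ as in Definition 4.3(i). Then $\theta\Delta_k=Ph$ with $h$ an integer and $|h|\le\rho<2^t-1$. By (9), the level is tied exactly when $\langle\eta'\rangle+\langle\eta''\rangle=-h$.

By Lemma 1.3(ii) there is a number $\mu_c$ with $\gamma d_j^c=\mu_cP\omega_j$ for all $j\in\eta',\eta''$. It depends only on $\gamma$ and $c$. Put $\gamma_c=\gamma-\mu_c\delta$.

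For basic $k\in I_c$, the number $\gamma_c\Delta_k$ does not depend on $\eta',\eta''$, and it is zero when $k$ is tied. For fixed $\iota$ it is thus an affine function of $z$ that vanishes on a spanning set. So $\gamma_c\Delta_k=0$ for all basic $k\in I_c$.

By Lemma 4.1(i), $\gamma_0d_j^1=\gamma_1d_j^1=0$ for $j\in z$. For these digits $\delta d_j^1=\theta d_j^1$, so Definition 4.3(ii) gives $\mu_0=\mu_1$. Now apply Lemma 4.1(ii) to $\gamma_0=\gamma_1$. ∎

N.B. Let $j_0$ be the digit of $\eta'$ with $\omega_{j_0}=1$. The forms in $L$ vanish on $d^0_{j_0}$, so $\mu=\gamma d^0_{j_0}/P$. This is a linear function $\mu(\gamma)$ that does not depend on $\theta$.

## 5. Counting the facets

**Lemma 5.1.** *The polytope $\operatorname{conv}V$ has at least $m!\,P^{\rho-48t-8}/12$ facets.*

**Proof.** Fix, for each facet, one inequality $\alpha_0+\alpha x\le\gamma u$ that defines it. We assign a facet to each pair $(\theta,\pi)$, where $\theta$ is good and $\pi$ is a permutation of $1,\dots,m$. We then show that no facet is assigned too often.

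Put $\varphi(k)=\min\{\delta u:u\in Y_k\}$. By (3) and Lemma 3.4,
$$|\varphi(k)+P\Lambda k^2|\le P(2^{t+2}+\rho)\le5P2^t .$$
The second differences of $\varphi$ are therefore at most $-2P\Lambda+20P2^t<0$. So the increments of $\varphi$ are strictly decreasing, and
$$\varphi(0)+\sum_{i=1}^m\big(\varphi(i)-\varphi(i-1)\big)x_{\pi(i)}\le\delta u\tag{10}$$
is valid on $V$. Let $\chi_k$ be the set $\{\pi(1),\dots,\pi(k)\}$. Equality holds in (10) at $(\chi_k,u)$ whenever $u$ minimizes $\delta$ on $Y_k$. At a tied level this includes both $p_k$ and $q_k$.

By Farkas' lemma, (10) is a positive combination of facet inequalities that are tight at all these points, plus an equation valid on $V$. The part of that equation involving $u$ vanishes on every $\Delta_k$. By Lemma 4.1 it lies in $L$, and so has $\mu=0$.

Since $\mu(\delta)=1$, one of the facet inequalities $\alpha_0+\alpha x\le\gamma u$ has $\mu(\gamma)>0$. Assign this facet to $(\theta,\pi)$. By Lemma 4.5,
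$$\gamma\in\mu(\gamma)\,\delta+L .\tag{11}$$

By (11), the facet determines $\delta$, and hence $\theta$, modulo $L$. A translate of $L$ has dimension at most 8, so it projects injectively onto some 8 coordinates. It therefore contains at most $P^8$ members of $\Theta$.

Next consider $\pi$. For $0<k<m$, exchanging $x_{\pi(k)}$ and $x_{\pi(k+1)}$ in a tight point $(\chi_k,u)$ gives another point of $V$. Hence $\alpha_{\pi(1)}\ge\dots\ge\alpha_{\pi(m)}$. Also, by (11),
$$\alpha_0+\alpha\chi_k=\mu(\gamma)\varphi(k)+\ell(k),$$
where $\ell$ is affine on $I_0$ and on $I_1$. So $\alpha_{\pi(i)}$ is strictly decreasing for $1\le i<2^b$ and for $2^b<i\le m$. Equal coefficients can occur only in the positions $2^b-1,2^b,2^b+1$. The facet is thus assigned to at most six permutations.

By Lemma 4.4 there are at least $m!\,P^{\rho-48t}/2$ pairs, and each facet receives at most $6P^8$ of them. ∎

**Theorem 5.2.** *There is a constant $C$ such that, for every sufficiently large $n$, some inequality* (1) *has at least*
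$$\big(n-\lceil C(\log\log n)^2\rceil\big)!$$
*facets. All but $O(\log n\log\log n)$ of its coefficients equal 1, and all of them are at most $n^{O(\log\log n)}$.*

**Proof.** Combine the six equations (4)–(6) by Lemma 1.1, with (6) as $E_0$ and $B=2^{O(\rho)}$. After complementing variables of $u$, we obtain one equation $\sum_ix_i+au=a_0$ with $a\ge0$ and with solution set $V$. Its coefficients are at most $2^{O(\rho)}=n^{O(\log\log n)}$.

The polytope $\operatorname{conv}V$ is a face of the hull of
$$\sum_{i=1}^mx_i+au\le a_0 .\tag{12}$$
If some $a_j$ exceeds $a_0$, reset it to zero. This replaces the hull by its product with a segment, and loses no facets.

We have $m!\,n^\rho\ge n!$ and $n\,b^{-O(1)}\le P\le n$. By Lemma 5.1, the number of facets of (12) is therefore at least
$$n!\;b^{-O(\rho)}\,n^{-48t-8}=n!\,2^{-O(b\log^2b)} .$$
Finally, $(n-s)!\le n!\,(n/2)^{-s}$ for $s\le n/2$. Taking $s=\lceil C(\log\log n)^2\rceil$ with $C$ large completes the proof. ∎

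**Corollary 5.3.** *For all large $n$,*
$$2\log n-O(1)\ \le\ \log\frac{n!}{g(n)}\ \le\ \log\frac{n!}{\kappa(n)}\ =\ O\big(\log n\,(\log\log n)^2\big).$$
*In particular, Conjecture* 5.1 *of* [6] *is false.*

**Proof.** The first inequality is the bound of [8]. The last estimate is Theorem 5.2. ∎

Inequality (12) is symmetric in the $x_i$. One more variable removes this symmetry.

**Corollary 5.4.** *The lower bound of Theorem* 5.2 *holds, with a larger $C$ and a different inequality, when facets are counted only up to the permutations of the variables that preserve the hull.*

**Proof.** Take (12) in $n-1$ variables. Put $B=m^2$ and consider, with a new binary variable $v$,
$$\sum_{i=1}^m(B+i)x_i+B\,au+(B-m-2)v\le Ba_0+B-1 .$$
Its face $v=0$ is the hull of (12).

Fix $v=1$ and a vector $u$ from level 2, so that $au=a_0-2$. The point with $x=\{i,j\}$ is then feasible if and only if $i+j\le m+1$. Call the number of feasible points in which a given variable equals 1 its *frequency*. The frequency of $x_{i+1}$ is at most that of $x_i$. Taking $j=m+1-i$ shows that it is strictly smaller, except possibly for the one $i$ with $j\in\{i,i+1\}$.

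Symmetries preserve frequencies, and only $\rho+1$ variables are not among the $x_i$. So there are at most $2(\rho+3)^{\rho+1}=2^{O(b\log^2b)}$ symmetries. This factor is absorbed in the estimate above. ∎

## 6. Conclusions

The hull of one inequality can have $n^{(1-o(1))n}$ facets, and the order of augmentation alone can account for a number of this form. Both statements are asymptotic, and we have made no attempt to keep the constants small.

A gap remains between $(n-O((\log\log n)^2))!$ and $30(n-2)!$. One factor $\log\log n$ comes from the size of the multiplication circuit. The other comes from the ratio $n/P$, which is lost once for each auxiliary variable. The older circuits of [14] could replace Theorem 1.5 at the cost of a further factor $\log\log\log n$.

We do not know whether $\kappa(n)\ge n!/n^{O(1)}$. Nor have we determined how many facets can be of Wolsey's type (d), that is, not obtainable from any facet of lower dimension.
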